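# Estimation under Personalized Local Differential Privacy with Secret Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A person's choice of privacy level can be as revealing as their data, yet personalized local protocols usually make it public. We ask what can be learned when this choice is protected too: up to a user's own budget, the transcript must look as if that user had been replaced by a random member of the population. For sequentially interactive protocols with budgets at most 1, we answer this question for every statistical task, up to logarithmic factors. If the strictest budget on offer is $\varepsilon_0$, then $n$ users are equivalent to $n\varepsilon_0^2$ noisy yes/no questions about the population. When budgets are independent of the data, it follows that the strictest user imposes only an additive cost, while the average budget determines the accuracy. For sum estimation with arbitrary dependence between data and budgets, we give an instance-specific error bound and a matching lower bound. Finally, we show that if opting out is to be invisible, even users who waive their privacy can reveal only $O(\log n)$ bits.

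## 1 Introduction

In personalized local differential privacy (LDP), each user randomizes their data according to a budget of their own choosing. Sun et al. [23] gave sum estimation protocols for this model, assuming that the analyzer knows the budgets, and asked whether the budgets can be protected as well. The question reaches far beyond sums. If asking for strong privacy is evidence of a high income or a diagnosis, then publishing the budgets exposes exactly those who asked for the most protection.

In this paper, each of $n$ users holds a *record* $r=(x,\varepsilon)$, consisting of data $x$ and a budget $\varepsilon\in[\varepsilon_0,1]$. The budget plays the role of $\sqrt{\Phi(u)}$ in [23]. Records are drawn independently from an unknown population $P$, in which $x$ and $\varepsilon$ may be arbitrarily dependent. The known way to handle such budgets is *per-record* privacy [2, 22, 9]. In the local model, it asks each message to be $\varepsilon$-indistinguishable from a fixed reference message. This does not keep the budget secret.

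**Example 1.1.** Half of the users hold $x=1$ with budget 1, and half hold $x=100$ with budget $0.01$. As in [23], let each user truncate $x$ at $\varepsilon$ and add the same noise. The two types send $\mathcal N(1,1)$ and $\mathcal N(0.01,1)$, each suitably close to the reference $\mathcal N(0,1)$. Yet the analyzer can guess any user's type with 69% accuracy. □

One could instead require a record of budget $\varepsilon_0$ to be $\varepsilon_0$-indistinguishable from *every* other record. But then any two records are $2\varepsilon_0$-indistinguishable, and personalization is lost. We therefore require each user to be indistinguishable, at their own budget, from a *random member of the population*, whatever the population is. We call such a protocol *secret*. An observer who knows $P$ then learns no more about a user's record, budget included, than that user allowed.

A secret one-round protocol must still treat everyone as the strictest user (Section 3). Interaction changes this.

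**Example 1.2.** Suppose $x\in[0,1]$ has mean $\mu$ and is independent of the budget, which has mean $\bar\varepsilon$. Let each user send a bit with bias proportional to $\varepsilon(x-c)$. If $|c-\mu|\le\varepsilon_0/\bar\varepsilon$, then a random user's bit has bias $O(\varepsilon_0)$, so a conservative user looks like everyone else. Still, $n$ such bits determine $\mu$ up to $O(1/(\bar\varepsilon\sqrt n))$. The difficulty is that the protocol must roughly know the answer before it may ask the question. □

In Section 4, we characterize secret protocols. A *comparison* chooses a function $\phi$ with $|\phi(r)|\le\varepsilon(r)$ and asks whether $\mathbb E_P\phi>0$. The answer is a random sign $b$ with
$$\mathbb E\, b=\tanh(\mathbb E_P\phi/\varepsilon_0).\tag{1}$$
Our main theorem says that **secret sequential protocols with $n$ users and algorithms making $n\varepsilon_0^2$ comparisons can simulate each other**, up to logarithmic factors. The comparison algorithm is subject to no privacy constraint.

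This yields a general formula. Suppose budgets are independent of the data, and consider an estimation problem with $H$ parameters that needs $m$ users under ordinary 1-LDP. With secret budgets, it needs
$$\tilde\Theta\left(\frac{m}{\bar\varepsilon^{\,2}}+\frac{H}{\varepsilon_0^2}\right)\tag{2}$$
users, where the tilde hides logarithmic factors (Corollary 4.6). Treating everyone as the strictest user would replace $\bar\varepsilon$ by $\varepsilon_0$ in the first term.

In Section 5, we return to sums of $d$-dimensional vectors and allow any dependence between data and budgets. Once $n\ge\tilde\Omega(d/\varepsilon_0^2)$, a secret protocol achieves $\ell_2$ error
$$\tilde O\Big(\min_{s\ge0}\Big(n\,\mathbb E\big(\|x-\mu\|-s\varepsilon\big)^+ +s\sqrt{nd}\Big)\Big)+1,\tag{3}$$
where $\mu=\mathbb Ex$. This has the shape of the radius-dependent bound that [23] obtains with public budgets, but it is centered at the mean. We show that both the bound and the condition on $n$ are necessary, even with full interaction. Section 6 treats users who waive their privacy altogether.

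## 2 Related Work

With public budgets, mean estimation has been studied in the local model [23, 3] and in the central model [11, 12]. Ghosh and Roth [16] identified the difficulty of protecting privacy preferences themselves. Heterogeneous and per-record privacy [2, 22, 8, 9] address it by comparing each record with its absence or with a fixed reference. All of our protocols also have this guarantee, on every input.

Our definition is a personalized form of information privacy [13, 17], and is in the spirit of Pufferfish [21]. Such mechanisms are usually designed for a known prior or a restricted class of priors. Ours must work for every population, and they do so by learning it as they go.

Kasiviswanathan et al. [19] proved that sequential LDP is polynomially equivalent to statistical queries [20]. Polynomial losses cannot separate the two terms of (2). The closest tight result is due to Joseph, Mao and Roth [18], building on Braverman and Mao [7]: for a uniform budget and two-party problems, the sample complexity is the communication complexity divided by $\varepsilon^2$.

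Our simulation uses the one-bit reduction of Bassily and Smith [5] and the idea of rejection sampling whole blocks of a transcript [4, 7]. In those two-party simulations, the players can compute the relevant probabilities. Here they depend on $P$, which nobody knows, so both the block boundaries and the acceptance probabilities must come from noisy comparisons. We also use the Bernoulli race [15], the covering argument of Yang and Barron [24], and iterative recentering [6]. Theorem 6.1 resembles the observation of Cheu et al. [10] that single-message shuffle privacy implies $(\varepsilon+\ln n)$-LDP.

## 3 Preliminaries

Each record $r$ has a budget $\varepsilon(r)\in[\varepsilon_0,1]$, and $r_0$ is a fixed record with budget $\varepsilon_0$. Messages come from countable alphabets, and the transcript includes all public coins. In any protocol, the likelihood of a transcript $\pi$ factors over the users as $\prod_uf_u(r_u,\pi)$.

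A protocol is *sequential* if the users speak in order, each at most once. The user who follows history $h$ sends a sample of $M_h(r)$, and we write $M_hP=\mathbb E_{r\sim P}M_h(r)$. Let $\Pi_P$ be the law of the transcript. Let $\Pi_P^{u\leftarrow r}$ be its law when user $u$ holds $r$ and the others are drawn from $P$.

**Definition 3.1** (Secret budgets). *A protocol is $\delta$-secret if, for every population $P$, user $u$, record $r$ and event $E$,*
$$\Pi_P^{u\leftarrow r}(E)\le e^{\varepsilon(r)}\Pi_P(E)+\delta\qquad\text{and}\qquad\Pi_P(E)\le e^{\varepsilon(r)}\Pi_P^{u\leftarrow r}(E)+\delta.$$

Every $\varepsilon_0$-LDP protocol is secret. In one round there is essentially nothing else: taking $P$ to be a point mass at $r$ shows that the messages of $r$ and $r_0$ are $(\varepsilon_0,\delta)$-indistinguishable.

**Definition 3.2** (Comparisons and bounded protocols). *Let $w$ map records to $(0,1]$, and let $0<\tau\le1$.*

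- *A $(w,\tau)$-comparison takes $\phi$ with $|\phi|\le w$ and returns a fresh sign with mean $\tanh(\mathbb E_P\phi/\tau)$. Thus (1) is an $(\varepsilon,\varepsilon_0)$-comparison.*
- *A sequential protocol is $w$-bounded if it comes with distributions $Q_h$ such that $e^{-2w(r)}Q_h\le M_h(r)\le e^{2w(r)}Q_h$ for all $h,r$. Its information at $P$ is $\mathrm{KL}(\Pi_P\|\Pi_0)$, where $\Pi_0$ is the law of the transcript when each message is drawn from $Q_h$.*

We assume $n\varepsilon_0^2\ge1$ and $0<\delta\le c/n^3$ for a small absolute constant $c$. Let $L$ be the logarithm of the product of whichever of $n,d,B,1/\tau,1/\delta$ occur in a statement. The tilde hides fixed powers of $L$.

Put $J=\lceil CL\rceil$ for a large constant $C$. A quantity is *negligible* if it is at most $e^{-J/2}$ times a fixed polynomial in $e^L$ and $J$. For large $C$, all negligible quantities below add up to less than $\delta$.

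We call $Z$ an *$a$-estimate* of $z$ if it can be changed on an event of negligible probability so that $|Z-z|\le a$ always holds and $|\mathbb EZ-z|$ is negligible.

**Lemma 3.1** (Power series). *Let $F(z)=\sum_jF_jz^j$ with $|F_j|\le1$. Suppose $a\ge2^{-J}$ and $|z|+a\le1/3$. If $Z_1,\dots,Z_J$ are independent $a$-estimates of $z$, then $\sum_{j\le J}F_jZ_1\cdots Z_j$ is a $3a$-estimate of $F(z)$.*

## 4 General Protocol

In this section, we prove the following characterization.

**Theorem 4.1.** *Fix any family of populations, and let $q=n\varepsilon_0^2$. Each of the following can simulate the other two, with $n$ and $q$ multiplied by $\tilde O(1)$ and with total variation error at most $0.01$ on every population in the family:*

1. *a $\delta$-secret sequential protocol with $n$ users;*
2. *an $\varepsilon$-bounded protocol with $n$ users and information at most $q$ throughout the family;*
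3. *an adaptive algorithm making $q$ comparisons of the form (1).*

The theorem follows from Lemmas 4.3–4.5, which convert (3) to (1), (1) to (2), and (2) to (3). We describe them below and prove them in Appendices A.2–A.4.

All of our protocols use a single one-bit randomizer. Fix $\tau\le\varepsilon_0$ and $|\phi|\le\varepsilon$, and write $\theta=\mathbb E_P\phi$.

> **Algorithm 1: Probe** (Randomizer)
>
> **Input:** $\phi$, amplitude $a\le1$, accuracy $\Delta$
>
> Each of $\lceil128J/\Delta^2\rceil$ fresh users sends a sign with mean $a\phi(r)/8$;
>
> **return** 8 times the average of the signs;

> **Algorithm 2: Measure** (Analyzer)
>
> **Input:** $\phi$, accuracy $\Delta\le\tau/2$
>
> $a\leftarrow\tau$; $\;Y\leftarrow\mathrm{Probe}(\phi,a,\Delta)$;
>
> **while** $|Y|\le\tau$ and $a<1$ **do** $a\leftarrow\min(2a,1)$; $\;Y\leftarrow\mathrm{Probe}(\phi,a,\Delta)$;
>
> **return** $\hat\theta=Y/a$;

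A probe is *safe* if $a|\theta|\le3\tau$, so that a random user's sign is nearly fair. Algorithm 2 raises the amplitude only after checking that the next probe will be safe.

**Lemma 4.2.** *A protocol made of probes is $\delta$-secret if, under every $P$, all its probes are safe with probability at least $1-\delta$. Algorithm 2 uses $\tilde O(1/\Delta^2)$ users. Except with negligible probability, its probes are safe and*
$$|\hat\theta-\theta|\le\Delta\,(1+2|\theta|/\tau).\tag{4}$$

**Lemma 4.3.** *For $\tau\le\varepsilon_0$, an $(\varepsilon,\tau)$-comparison can be simulated with negligible error by probes on $\tilde O(1/\tau^2)$ users. These probes are safe except with negligible probability.*

In the other direction, secrecy forces a random user's message to resemble that of $r_0$. This limits what each message says about $P$.

**Lemma 4.4.** *For every $\delta$-secret sequential protocol, there is an $\varepsilon$-bounded protocol that, on every $P$, is within total variation $11n\delta$ of it and has information at most $8n\varepsilon_0^2+O(1)$.*

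The main step is to compress such a protocol into few comparisons.

**Lemma 4.5.** *Given a $w$-bounded protocol with $n$ users and a number $I\ge1$, there is an algorithm that makes $\tilde O(n\tau^2+I)$ $(w,\tau)$-comparisons. Its output is within total variation $0.005$ of $\Pi_P$ for every $P$ at which the information is at most $I$.*

The algorithm guesses the next $1/\tau^2$ steps without consulting the population. It uses comparisons to find where the guess starts to carry noticeable information, cuts the guess there, and accepts the prefix with probability proportional to its likelihood ratio. Each accepted prefix either is long or uses up a fixed amount of information.

**Independent budgets.** Suppose the budgets are independent of the data and follow a known law with mean $\bar\varepsilon$. This assumption is used only for accuracy. A *task* is a family $\mathcal D$ of data distributions, each with a set of correct answers.

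**Corollary 4.6.**

*(a) Suppose a sequential 1-LDP protocol with $m$ users solves the task with probability $p$, and $\mathcal D$ is covered by $e^H$ total variation balls of radius $1/m$, where $H\ge1$. Then a $\delta$-secret protocol with $\tilde O(m/\bar\varepsilon^2+H/\varepsilon_0^2)$ users solves it with probability $p-0.02$.*

*(b) Suppose a $\delta$-secret sequential protocol with $n$ users solves the task with probability $p\ge1/2$. Then a sequential 1-LDP protocol with $\tilde O(n\bar\varepsilon^2)$ users solves it with probability $p-0.02$. Moreover, $n=\tilde\Omega(H'/\varepsilon_0^2)$ if $\mathcal D$ contains $e^{H'}$ distributions, no two of which share a correct answer.*

This gives (2) whenever $H$ and $H'$ agree up to logarithmic factors. For example, the known values of $m$ [14, 1] give the following tight bounds for small error $\alpha$:

- Learning a distribution on $k$ elements in total variation takes $\tilde\Theta\big(k^2/(\alpha\bar\varepsilon)^2+k/\varepsilon_0^2\big)$ users.
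- Learning an $s$-sparse mean $\mu\in[-1,1]^d$ of $\mathcal N(\mu,I_d)$ in $\ell_2$ takes $\tilde\Theta\big(sd/(\alpha\bar\varepsilon)^2+s/\varepsilon_0^2\big)$ users.

In the second example, centering each coordinate as in Example 1.2 would cost $d/\varepsilon_0^2$. Lemma 4.5 reduces this to $s/\varepsilon_0^2$.

## 5 Sum Estimation Protocol

Now let $x\in\mathbb R^d$ with $\|x\|\le B$, where $B\ge1$, and let the budget depend on $x$ in any way. For a center $c$, define
$$K_c(\gamma)=\min_{s\ge0}\Big(\mathbb E(\|x-c\|-s\varepsilon)^++s\gamma\Big),\qquad \mathrm{Err}(P)=K_\mu\big(\sqrt{d/n}\big).$$

As in [23], we truncate each user in proportion to their budget and apply a random rotation. By (4), secrecy adds an error proportional to the quantity being measured. We remove that error by repeatedly moving the center to the current estimate.

Set $\tau=\varepsilon_0$ and $\gamma=L^{C'}\sqrt{d/n}$ for a large constant $C'$. Starting from $c=0$, repeat the following $O(L)$ times:

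1. For $s=s_0,2s_0,4s_0,\dots$, where $s_0=1/(10n)$, until $s\ge2B/\varepsilon_0$, measure $\varepsilon\cdot\mathbb 1(\|x-c\|>s\varepsilon)$ with accuracy $\gamma/4$. Select the smallest $s$ whose estimate is at most $\gamma$.
2. Let $v(r)$ be $(x-c)/s$ truncated to norm $\varepsilon$. Draw a uniformly random orthogonal matrix $U$. Measure each coordinate of $\sqrt{d/(2J)}\,Uv$, truncated to $[-\varepsilon,\varepsilon]$, with accuracy $\gamma/\sqrt{2J}$.
3. Undo the scaling and rotation to obtain $\hat v$. Replace $c$ by the projection of $c+s\hat v$ onto the ball of radius $B$.

**Theorem 5.1.** *Suppose $\gamma\le\varepsilon_0/1000$, that is, $n\ge\tilde\Omega(d/\varepsilon_0^2)$. The protocol is $\delta$-secret. For every $P$, with probability at least $1-\delta$, its final center satisfies $\|c-\mu\|\le\tilde O(\mathrm{Err}(P))+1/n$.*

Splitting $x-\mu$ into its truncated part and its excess shows that $\mathbb E\|\sum_ux_u-n\mu\|\le2n\,\mathrm{Err}(P)$. So $nc$ estimates the realized sum with error (3), with probability $0.99$. For a uniform budget and data of diameter $\omega$, this recovers the bound $\tilde O(\omega\sqrt{nd}/\varepsilon)$ of [23].

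**Theorem 5.2.** *Consider any $\delta$-secret mean estimation protocol, in which users may speak any number of times.*

*(a) Let $n\ge d/\varepsilon_0^2$, and let $P$ be any population. There is a population $P^*$ with $\mathrm{Err}(P^*)\le\mathrm{Err}(P)$ on which the error is $\Omega(\mathrm{Err}(P))$ with probability at least $1/4$. It is obtained from $P$ by keeping each user's budget and replacing $x$ with a vector of norm at most $\|x-\mu\|/2$.*

*(b) Let $n\le10^{-4}d/\varepsilon_0^2$. There is a population in which everyone has the same vector and budget 1, on which the error is at least $B/8$ with probability at least $1/4$.*

**Remark.** The center $\mu$ in (3) cannot be replaced by the origin. If half of the users hold $(0,\varepsilon_0)$ and half hold $(1,1)$, the uncentered bound would give error $\tilde O(1/\sqrt n)$ for the mean. But Lemma A.1 shows that replacing a fraction $1/(100\varepsilon_0\sqrt n)$ of this population by $(0,\varepsilon_0)$ cannot be reliably detected.

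## 6 Unbounded Budgets

The simplest form of personalization lets each user opt in or opt out. To cover it, we now allow any budgets in $[\varepsilon_0,\infty]$, with $\varepsilon_0\le1$. An infinite budget imposes no condition in Definition 3.1.

**Theorem 6.1.** *In any $\delta$-secret protocol, for all $P,u,r$, the transcript satisfies*
$$f_u(r,\pi)\le6n\,f_u(r_0,\pi)$$
*with probability at least $1-6n\delta$ under $\Pi_P^{u\leftarrow r}$. If the protocol is sequential, it can be simulated to total variation $0.01$ with $O(n^2)$ statistical queries of tolerance $\Omega(1/n^2)$.*

Thus the privacy of one kind of user constrains everyone. For example, $O(d)$ users who openly share their data suffice to learn a parity on $d$ bits. Learning parities from statistical queries requires $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$ [20]. Hence a sequential protocol that offers an invisible opt-out needs $2^{\Omega(d)}$ users, even if nobody takes the offer.

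## 7 Limitations and Future Directions

Definition 3.1 assumes independent records and an analyzer who follows the protocol. It protects against an observer whose prior for a user is the population. Against an observer with more specific knowledge, or a dishonest analyzer, our protocols retain only the per-record guarantee: each message is within a factor $e^{\pm\varepsilon(r)}$ of a fair coin. Secrecy relative to many overlapping subpopulations is a natural next goal.

Theorem 4.1 is limited to sequential protocols, and the exponential separation of [18] rules out the same statement for full interaction. We have not optimized the logarithmic factors, and the transformation in Corollary 4.6(a) need not be computationally efficient. A tight characterization for budgets between 1 and $\ln n$ remains open.

## References

[1] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

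[2] M. Alaggan, S. Gambs, and A.-M. Kermarrec. Heterogeneous differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[3] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens. High-probability bounds for heterogeneous local differential privacy. arXiv:2510.11895, 2025.

[4] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. In *STOC*, 2010.

[5] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[6] S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. In *NeurIPS*, 2020.

[7] M. Braverman and J. Mao. Simulating noisy channel interaction. In *ITCS*, 2015.

[8] S. Chaudhuri and T. Courtade. Managing correlations in data and privacy demand. In *CCS*, 2025.

[9] X. Chen, D. Sun, Q. Xu, and W. Dong. A general framework for per-record differential privacy. Preprint, 2025.

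[10] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

[11] E. Cyffers and J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.

[12] W. Dong and L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682, 2026.

[13] F. du Pin Calmon and N. Fawaz. Privacy against statistical inference. In *Allerton*, 2012.

[14] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

[15] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

[16] A. Ghosh and A. Roth. Selling privacy at auction. In *EC*, 2011.

[17] B. Jiang, M. Li, and R. Tandon. Context-aware data aggregation with localized information privacy. In *IEEE CNS*, 2018.

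[18] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

[19] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[20] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[21] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.

[22] J. Seeman, W. Sexton, D. Pujol, and A. Machanavajjhala. Privately answering queries on skewed data via per-record differential privacy. *PVLDB*, 2024.

[23] D. Sun, W. Dong, Y. Qiu, K. Yi, and G. Cormode. Sum estimation under personalized local differential privacy. In *NeurIPS*, 2025.

[24] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## Appendix A: Proofs

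### A.1 Proof of Lemma 3.1

Modify each $Z_i$ separately, which preserves independence. Then $|Z_i|\le1/3$, so $|Z_1\cdots Z_j-z^j|\le j3^{1-j}a$. These bounds sum to at most $9a/4$. The same calculation applied to $\mathbb EZ_i$ shows that the bias is negligible. The omitted terms contribute at most $3^{-J}/2$. □

### A.2 Proofs of Lemmas 4.2 and 4.3

**Secrecy.** The history before user $u$ has the same law under $\Pi_P$ and $\Pi_P^{u\leftarrow r}$, and it determines whether $u$'s probe is safe. Given this history and $u$'s message $y$, the rest of the transcript also has the same law under both. If the probe is safe, then $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$ gives
$$\left|\ln\frac{1+ya\phi(r)/8}{1+ya\theta/8}\right|\le\frac{\varepsilon(r)}4+\frac{3\tau}4\le\varepsilon(r).$$
Unsafe histories have probability at most $\delta$, so Definition 3.1 holds.

**Algorithm 2.** By Hoeffding's inequality, a probe returns $a\theta\pm\Delta$ except with probability $2e^{-J}$. It is unbiased and bounded, so it is a $\Delta$-estimate. There are $O(\log(2/\tau))$ probes. Suppose that all are accurate.

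The first probe is safe because $|\theta|\le1$. The amplitude is raised only when $a|\theta|\le\tau+\Delta\le3\tau/2$, so the next probe is safe. At termination, $a=1$ or $a|\theta|\ge\tau/2$. Hence $\Delta/a\le\Delta(1+2|\theta|/\tau)$, which proves Lemma 4.2.

**Comparisons.** Put $t=\theta/\tau$. We need a sign whose odds of being positive are $e^{2t}$. Algorithm 2 with $\Delta=\tau/(100J)$ gives $\hat t$ with $|\hat t-t|\le(1+2|t|)/(100J)$.

If $|\hat t|\ge J$, then $t$ has the same sign as $\hat t$ and $|t|\ge J/2$. Returning this sign has error at most $e^{-J}$.

Otherwise $|t|\le2J$ and $|\hat t-t|\le0.05$. Probes of amplitude $1/J$ are now safe. With $\tilde O(1/\tau^2)$ users, such a probe gives a $0.1$-estimate of $2(t-\hat t)$. Lemma 3.1 turns $J$ of these into a $0.3$-estimate $Z$ of $e^{2(t-\hat t)}$.

Propose a sign with odds $e^{2\hat t}$. Keep a negative sign with probability $1/2$, and a positive sign with probability $Z/2$, using a fresh $Z$. Up to negligible error, a kept sign has odds $e^{2t}$, and each proposal is kept with probability at least $0.45$. So $2J$ proposals suffice. □

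### A.3 Proof of Lemma 4.4

For distributions $\alpha,\beta$, define
$$D_a(\alpha,\beta)=\sum_y(\alpha(y)-e^a\beta(y))^++\sum_y(\beta(y)-e^a\alpha(y))^+.$$
For $a,b\le1$, inserting a third distribution $\nu$ in each term gives $D_{a+b}(\alpha,\beta)\le e\,(D_a(\alpha,\nu)+D_b(\nu,\beta))$.

Fix a user, draw the preceding history $h$ from $\Pi_P$, and put $Q_h=M_h(r_0)$. Secrecy gives $\mathbb E_hD_{\varepsilon(r)}(M_h(r),M_hP)\le2\delta$ for every $r$. Applying this to $r$ and $r_0$ yields
$$\mathbb E_hD_{2\varepsilon(r)}(M_h(r),Q_h)\le4e\delta.$$

Define $M'_h(r)$ by clipping $M_h(r)$ pointwise to $[e^{-2\varepsilon(r)}Q_h,\,e^{2\varepsilon(r)}Q_h]$, and then moving entries towards $Q_h$ to restore total mass 1. Each of the two operations costs at most $D_{2\varepsilon(r)}(M_h(r),Q_h)$ in $\ell_1$. The new protocol is $\varepsilon$-bounded and does not depend on $P$. It satisfies $\mathbb E_h\|M'_hP-M_hP\|_1\le22\delta$. Coupling the two protocols user by user gives total variation at most $11n\delta$.

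Let $g=M'_hP/Q_h-1$. Since $|g|\le7$, we have $g^2\le8\varepsilon_0^2+14(|g|-2\varepsilon_0)^+$. Also,
$$\mathbb E_{Q_h}(|g|-2\varepsilon_0)^+\le D_{\varepsilon_0}(M_hP,Q_h)+\|M'_hP-M_hP\|_1.$$
Therefore $\mathbb E_h\chi^2(M'_hP\|Q_h)\le8\varepsilon_0^2+O(\delta)$. Drawing $h$ from the new protocol instead adds $O(n\delta)$. Summing over the users and using $\mathrm{KL}\le\chi^2$ bounds the information by $8n\varepsilon_0^2+O(n^2\delta)$. □

### A.4 Proof of Lemma 4.5

**Step 1: Binary steps.** Generate each message by rejection sampling. In step $t$, draw a candidate $y\sim Q_h$ and set
$$\phi_t(r)=\frac{M_h(r)(y)}{Q_h(y)}-1,\qquad\theta_t=\mathbb E_P\phi_t.$$
Then $|\phi_t|\le7w$ and $1+\theta_t\in[e^{-2},e^2]$. Keep the candidate with probability $(1+\theta_t)/16$. We call this the *true process*. After the transcript is complete, it continues with $\phi_t=0$.

A kept candidate has law $M_hP$, so the true process generates $\Pi_P$. Each message takes 16 steps in expectation. Since $\chi^2\le2e^2\,\mathrm{KL}$ when the density ratio is at most $e^2$,
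$$\mathbb E\sum_t\theta_t^2=16\sum_u\mathbb E\,\chi^2(M_hP\|Q_h)=O(I).\tag{5}$$

The *null process* keeps each candidate with probability $1/16$, and can be sampled without access to $P$. Let $\xi_t=1$ if the candidate is kept, and $\xi_t=-1/15$ otherwise. The likelihood ratio of step $t$, true over null, is $1+\xi_t\theta_t$. Both $\phi_t$ and $\theta_t$ are determined before $\xi_t$. The conditional mean of $\xi_t$ is 0 in the null process and $\theta_t/15$ in the true process.

The simulation proceeds in phases. Let $N=2^k\in[1/\tau^2,2/\tau^2]$. An *attempt* extends the current history by $N$ null steps, indexed $1,\dots,N$, and then accepts or rejects a prefix of them. A phase makes attempts until one is accepted.

**Step 2: Linear forms.** We use coefficients $c_t\in[-1,1]$ of three kinds: fresh uniform signs on an interval, the $\xi_t$ times fresh uniform signs on a prefix, and the $\xi_t$ themselves on a prefix. Put $\kappa=14\sqrt J$. For each $r$, Hoeffding's inequality, or Azuma's maximal inequality for the third kind, gives
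$$\Big|\sum_tc_t\phi_t(r)\Big|\le7w(r)\sqrt{2NJ}\le\kappa w(r)/\tau$$
except with probability $2e^{-J}$.

Ask the comparison $(\tau/\kappa)\sum_tc_t\phi_t$, clipped to $[-w,w]$. Averaging over $r\sim P$ shows that the expected effect of clipping on the answer's mean is negligible. By coupling, we may therefore assume that the answer has mean exactly
$$\tanh\big(\langle c,\theta\rangle/\kappa\big).\tag{6}$$

If $|\langle c,\theta\rangle|\le0.005$, we can obtain a $0.005$-estimate of it with $\tilde O(1)$ comparisons. Average answers to get $(0.001/\kappa)$-estimates of (6), apply Lemma 3.1 to $\operatorname{artanh}$, and multiply by $\kappa$. Similarly, the comparison $\tau\phi_t/70$ yields a $0.01$-estimate of any single $\theta_t$.

**Step 3: Testing an interval.** For an interval $A$, let $V_A=\sum_{t\in A}\theta_t^2$. Draw uniform signs $c$ on $A$, ask (6) twice, and multiply the answers. The product has mean $G_A=\mathbb E_c\tanh^2(\langle c,\theta\rangle/\kappa)$, and
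$$\tfrac1{48}\min(1,V_A/\kappa^2)\le G_A\le V_A/\kappa^2.$$
The lower bound uses $\tanh^2z\ge\frac12\min(1,z^2)$ and the Paley–Zygmund bound $\Pr[\langle c,\theta\rangle^2\ge V_A/2]\ge1/12$.

For $\lambda\le0.01$, let $\mathrm{Test}(A,\lambda)$ average $O(J\kappa^4/\lambda^2)$ such products and *fire* if the average exceeds $1.5\lambda/\kappa^2$. Except with negligible probability, the test is *correct*: it fires if $V_A\ge100\lambda$, and does not fire if $V_A\le\lambda$.

**Step 4: Where to cut.** Fix $\lambda=10^{-7}/(J(k+1))$. Imagine running $\mathrm{Test}(A,\lambda)$ independently on every dyadic interval $A\subseteq[1,N]$. Let $T$ be the smallest right endpoint of an interval that fires, or $N$ if none does. Each test depends only on steps up to its right endpoint and on fresh noise. Hence $T$ is a randomized stopping time.

Suppose the tests are correct. The interval $[1,T-1]$ is a union of at most $k$ dyadic intervals that did not fire. Thus
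$$V_{[1,T-1]}\le100\lambda k\le v:=10^{-5}/J,\qquad\text{and}\qquad T=N\ \text{ or }\ V_{[1,T]}>\lambda.\tag{7}$$

We can find $T$ without running all the tests. Search the dyadic tree depth-first, from left to right. On reaching $A$, run a separate $\mathrm{Test}(A,\lambda/100)$. If it does not fire, then $V_A<\lambda$, so neither $A$ nor any subinterval would fire, and we skip $A$. Otherwise, search the children of $A$ and then run $\mathrm{Test}(A,\lambda)$. Stop as soon as a test with parameter $\lambda$ fires. These tests are run in nondecreasing order of right endpoint, so the search returns $T$.

Every visited interval that is not skipped has $V_A>\lambda/100$. It either lies in $[1,T-1]$ or contains $T$. By (7), there are at most $10^4k+1$ such intervals per level. So the search uses $\tilde O(1)$ comparisons.

**Step 5: Accepting the prefix.** Let $p_j=\sum_{t<T}(\xi_t\theta_t)^j$. Under (7), the likelihood ratio of the prefix is
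$$W=\prod_{t\le T}(1+\xi_t\theta_t)=(1+\xi_T\theta_T)\,e^{\ell},\qquad\ell=\sum_{j\ge1}\frac{(-1)^{j-1}p_j}{j}.$$

Call the stopped history *good* if the tests ending by time $T$ are correct and $|p_1|\le0.005$. It is good except with negligible probability, under both the null and the true process. Indeed, while $\sum\theta_t^2\le v$, the drift of $\sum\xi_t\theta_t$ is at most $v/15$. By Azuma's maximal inequality, its martingale part stays below $\sqrt{2vJ}<0.0045$ in absolute value except with probability $2e^{-J}$. On a good history, $|\ell|\le0.006$.

Fix a good history. Step 2 estimates $p_1$ directly. For $2\le j\le J$, draw independent uniform sign vectors $\sigma^1,\dots,\sigma^{j-1}$, and let $\sigma^j$ be their coordinatewise product. Put $z_i=\sum_{t<T}\sigma^i_t\xi_t\theta_t$. On expanding the product, only terms with all indices equal survive, so
$$\mathbb E[z_1\cdots z_j]=p_j.$$

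Each $\sigma^i$ is uniform, so all $|z_i|\le0.005$ except with probability $2Je^{-J}$. Hölder's and Khintchine's inequalities give $\mathbb E(z_1\cdots z_j)^2\le(2jv)^j\le1$. By Cauchy–Schwarz, the exceptional event contributes negligibly to the mean.

Let $\hat p_j$ be the product of conditionally independent $0.005$-estimates of $z_1,\dots,z_j$. After a negligible modification, $|\hat p_j|\le0.01^j$, and its bias is negligible. Since $|p_j|\le v^{j/2}$ for $j\ge2$, the terms beyond $J$ are negligible too. Hence $\sum_{j\le J}(-1)^{j-1}\hat p_j/j$ is a $0.02$-estimate of $\ell$.

Lemma 3.1 now gives a $0.06$-estimate of $e^\ell$. Multiply it by an independent $0.01$-estimate of $1+\xi_T\theta_T$ to obtain $\hat W$. Up to negligible errors, $\hat W$ lies in $[0,10]$ and has mean $W$. Accept the prefix with probability $\hat W/10$.

**Step 6: Correctness and cost.** Because $T$ is a bounded stopping time, $W$ is the density of the stopped true process with respect to the stopped null process. Here both processes include the tests ending by time $T$. Histories that are not good are negligible under both. So, up to negligible error, an attempt is accepted with probability $1/10$, and the accepted prefix has the stopped true law. In particular, $20J$ attempts per phase suffice.

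Thus the simulation can be coupled with the true process cut into phases. By (7), each phase has $N$ steps or adds more than $\lambda$ to $\sum_t\theta_t^2$. The transcript takes $16n$ steps in expectation. By (5) and Markov's inequality, $O(1+n\tau^2+I/\lambda)$ phases complete it with probability at least $0.999$. Each phase uses $\tilde O(1)$ comparisons. Aborting whenever one of these bounds is exceeded proves the lemma. □

### A.5 Proof of Corollary 4.6

Put $\tau=\varepsilon_0/\bar\varepsilon$, and let $D$ be the law of the data. Given $|\psi|\le1$, set $\phi(x,\varepsilon)=\varepsilon\psi(x)$. Conversely, given $|\phi|\le\varepsilon$, set $\psi(x)=\mathbb E_\varepsilon\phi(x,\varepsilon)/\bar\varepsilon$. In both cases, $\mathbb E_P\phi/\varepsilon_0=\mathbb E_D\psi/\tau$. So comparisons of the form (1) are exactly $(1,\tau)$-comparisons on $D$.

(a) Let $\Pi_0$ be the average of $\Pi_{D'}$ over the centers $D'$ of the cover. Its next-message law $Q_h$ is a mixture of the $M_h(x)$, so the protocol is 1-bounded. If $D'$ is the center closest to $D$, then $|M_hD/M_hD'-1|\le(e-1)/m$. Therefore
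$$\mathrm{KL}(\Pi_D\|\Pi_0)\le H+\mathrm{KL}(\Pi_D\|\Pi_{D'})\le H+2.$$
Lemma 4.5 uses $\tilde O(m\tau^2+H)$ comparisons. By Lemma 4.3, each costs $\tilde O(1/\varepsilon_0^2)$ users.

(b) Theorem 4.1 gives an algorithm with $q'=\tilde O(n\varepsilon_0^2)$ comparisons. Apply Lemma 4.3 to users who all have budget 1. Each $(1,\tau)$-comparison then costs $\tilde O(1/\tau^2)$ users, whose messages are 1-LDP. The total is $\tilde O(n\bar\varepsilon^2)$.

For fixed coins, the comparison algorithm has at most $2^{q'}$ possible outputs. Its average success probability on the $e^{H'}$ distributions is therefore at most $2^{q'}e^{-H'}$. This gives $H'=O(q')$. □

### A.6 Proof of Theorem 5.1

We use the dual formula
$$K_c(\gamma)=\max\{\mathbb E[a(r)\|x-c\|]\;:\;0\le a\le1,\ \mathbb E[a\varepsilon]\le\gamma\}.\tag{8}$$
The inequality $a\|x-c\|\le(\|x-c\|-s\varepsilon)^++sa\varepsilon$ gives one direction. For equality, let $a$ select the largest ratios $\|x-c\|/\varepsilon$, with ties taken fractionally, and let $s$ be the cutoff.

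From the definition, $K_c(b\gamma)\le bK_c(\gamma)$ for $b\ge1$. Increasing $s$ by $\|c-c'\|/\varepsilon_0$ also shows that
$$K_c(\gamma)\le K_{c'}(\gamma)+\|c-c'\|\,\gamma/\varepsilon_0.\tag{9}$$

The protocol uses $\tilde O(d/\gamma^2)$ users, which is at most $n$ for large $C'$. Secrecy follows from Lemma 4.2. Assume (4) holds in every call, and consider one iteration.

Let $m(s)=\mathbb E[\varepsilon\mathbb 1(\|x-c\|>s\varepsilon)]$. Step 1 estimates it within $(\gamma+m(s))/4$. The largest scale has $m(s)=0$, so some scale is selected. The selected scale has $m(s)\le2\gamma$, and either $s=s_0$ or $m(s/2)\ge\gamma/2$.

Apply (8) to the indicator of $\|x-c\|>s\varepsilon$. This bounds the truncation bias $\beta=\mu-c-s\,\mathbb Ev$ by
$$\|\beta\|\le K_c(2\gamma)\le2K_c(\gamma).$$
If $s>s_0$, apply (8) to $\frac{\gamma}{2m(s/2)}\mathbb 1(\|x-c\|>s\varepsilon/2)$ to get $K_c(\gamma)\ge s\gamma/4$. In either case, $s\gamma\le4K_c(\gamma)+s_0$.

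For each record, a coordinate in Step 2 is truncated with probability at most $2e^{-J}$ over $U$. By Markov's inequality, these truncations move the mean of $Uv$ by at most $\gamma/2$, except with negligible probability. Applying (4) to each coordinate and using $\gamma\le\varepsilon_0/1000$ gives
$$\|\hat v-\mathbb Ev\|\le2\gamma+0.01\|\mathbb Ev\|.$$

Projection does not increase the distance to $\mu$. So the new center $c_+$ satisfies
$$\|c_+-\mu\|\le1.01\|\beta\|+2s\gamma+0.01\|c-\mu\|\le11K_\mu(\gamma)+2s_0+\tfrac12\|c-\mu\|,$$
where the second inequality uses (9). After $O(L)$ iterations, the error is at most $22K_\mu(\gamma)+1/n$. Finally, $K_\mu(\gamma)\le L^{C'}\mathrm{Err}(P)$. □

### A.7 Proof of Theorem 5.2

Put $\eta=\sqrt{d/n}/100$.

**Lemma A.1.** *Suppose $\int\varepsilon\,d|P'-\lambda P|\le\eta$ for some $\lambda\in[0,1]$. For any $\delta$-secret protocol, there is an event $G$ with $\Pi_P(G)\ge0.99$ and $\mathrm{KL}(\Pi_P(\cdot\mid G)\,\|\,\Pi_{P'})\le d/100$.*

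*Proof.* On the support of $\Pi_P$, let $g_u(r)=f_u(r,\pi)/\mathbb E_{r'\sim P}f_u(r',\pi)$ and $T_u=\int g_u\,dP'$. The factorization of the likelihood gives $\Pi_{P'}/\Pi_P=\prod_uT_u$. All expectations below are under $\Pi_P$. Secrecy implies
$$\mathbb E(|g_u(r)-1|-2\varepsilon(r))^+\le2\delta,\qquad\mathbb E(e^{-1}-g_u(r))^+\le\delta.$$
Since $\int g_u\,dP=1$, we have $T_u-1=\int(g_u-1)\,d(P'-\lambda P)$. Hence $\mathbb E(|T_u-1|-2\eta)^+\le4\delta$. By convexity, $\mathbb E(e^{-1}-T_u)^+\le\delta$ as well.

Let $G$ be the part of the support on which $|T_u-1|\le3\eta$ and $T_u\ge1/4$ for all $u$. By Markov's inequality, $\zeta:=\Pi_P(G^c)\le n\delta(4/\eta+9)$. On $G$, we have $-\ln T_u\le1-T_u+18\eta^2$. Using secrecy once more,
$$\mathbb E[\mathbb 1_G(1-T_u)]\le\int\Pi_P^{u\leftarrow r}(G^c)\,dP'(r)\le e\zeta+\delta.$$
The divergence is therefore at most
$$\frac{18n\eta^2+n(e\zeta+\delta)}{1-\zeta}+\ln\frac1{1-\zeta}.$$
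Since $\delta\le c/n^3$, we have $n\zeta\le409c$. The lemma follows for small $c$. □

Choose $2^d$ unit vectors $v$ at pairwise distance at least $1/4$. We will construct populations $P_v$ with means $bv$, each satisfying Lemma A.1 with a common $P'$.

Suppose the error were below $b/8$ with probability at least $3/4$ on every $P_v$. After conditioning on $G$, the protocol would identify $v$ with probability at least $2/3$. Under $\Pi_{P'}$, it identifies a uniform $v$ with probability at most $2^{-d}$. By data processing, the average divergence would be at least the divergence between $\mathrm{Bernoulli}(2/3)$ and $\mathrm{Bernoulli}(2^{-d})$. This is at least $d/20$, contradicting Lemma A.1.

(a) Let $a$ attain (8) for $K_\mu(\eta/2)$. To sample $P_v$, draw $r=(x,\varepsilon)\sim P$. Output $(\|x-\mu\|v/2,\ \varepsilon)$ with probability $a(r)$, and $(0,\varepsilon)$ otherwise. Let $P'$ always output $(0,\varepsilon)$. Then $\int\varepsilon\,d|P'-P_v|\le\eta$, and
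$$b=K_\mu(\eta/2)/2\ge\mathrm{Err}(P)/400.$$
For $P_v$, we have $K_0(\sqrt{d/n})\le\mathrm{Err}(P)/2$. Also $b\le\mathrm{Err}(P)/2$ and $\sqrt{d/n}\le\varepsilon_0$. So (9) gives $\mathrm{Err}(P_v)\le\mathrm{Err}(P)$.

(b) Let $P_v$ be the point mass at $(Bv,1)$, and let $P'$ be the point mass at $r_0$. Lemma A.1 applies with $\lambda=0$, because $\varepsilon_0\le\eta$. Here $b=B$. □

### A.8 Proof of Theorem 6.1

Let $E=\{\pi:f_u(r,\pi)>6nf_u(r_0,\pi)\}$. This event does not depend on the population. Let $P'$ output $r$ with probability $1/n$ and a sample of $P$ otherwise. Put $p=\Pi_{P'}^{u\leftarrow r}(E)$. The guarantee for $r_0$ under $P'$ gives
$$\frac pn\le\Pi_{P'}(E)\le e\,\Pi_{P'}^{u\leftarrow r_0}(E)+\delta\le\frac{ep}{6n}+\delta,$$
so $p\le2n\delta$. Under $P'$, all the other users are drawn from $P$ with probability $(1-1/n)^{n-1}\ge1/e$. Hence $\Pi_P^{u\leftarrow r}(E)\le ep\le6n\delta$.

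For a sequential protocol, use rejection sampling as in [19]. Draw $y\sim Q_h=M_h(r_0)$ and keep it with probability
$$\mathbb E_{r\sim P}\min\Big(1,\frac{M_h(r)(y)}{6nQ_h(y)}\Big),$$
which is a statistical query.

By the first part, the minimum removes at most $6n\delta$ of the mass of $M_hP$, on average over $h$. So exact answers reproduce the transcript to total variation $O(n^2\delta)$. Except with probability $O(n^2\delta)$, every message loses at most half its mass, and then each candidate is kept with probability at least $1/(12n)$. Thus $O(n^2)$ candidates suffice with probability $0.999$.

An inexact answer changes each decision with probability at most the tolerance. A tolerance of $c'/n^2$, for a small constant $c'$, keeps the total error below $0.01$. □
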